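\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\F}{\mathbf{F}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}

\title{From the Poisson Model to the Cable Model:\\ Consistency without Solving the Debye Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The electroneutral model of cellular electrophysiology replaces the Debye layers of the Poisson model by surface charges. Mori showed by matched asymptotics that the two models give the same equations outside these layers, apart from terms of second order in the membrane capacitance. We give a short proof in which the Debye layer is not expanded, solved or matched. A pointwise change of variables makes a solution of the Poisson model exactly electroneutral, and two energy estimates then yield the membrane condition. We work with smooth membranes in a bounded insulated domain. We assume a bounded potential, concentrations bounded above and below, nearly neutral initial data, and the asymptotic expansions postulated by Mori outside the Debye layer. When there is no initial transient, the same estimates give the three-dimensional cable model, up to third order in the capacitance. For uniform concentrations and finite energy solutions in a thin cylinder, we reduce that model to the standard cable equation with an error bound.
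\end{abstract}

\section{Introduction}

Nerve and muscle cells signal by moving ions across their membranes. Since Hodgkin and Huxley \cite{HH}, the usual description has been the cable model, in which the cell is a one-dimensional conductor of fixed ionic composition. When concentration changes or geometry matter, one turns to electrodiffusion \cite{QS,Leonetti}. The {\em Poisson model} couples the drift-diffusion equations to the Poisson equation. Its solutions have charged Debye layers of dimensionless thickness $\beta\ll1$ at the membranes. The {\em electroneutral model} \cite{MJP,Mori} puts this charge into the boundary conditions.

The main result of Mori \cite{Mori} is that these models are consistent. Their expansions satisfy the same equations through order $\sqrt\beta$ in an intermediate layer of thickness $\sqrt\beta$, and through order $\beta^{3/2}$ in the outer layer beyond it. The expansions are postulated, and the Debye layer is linearized in the small intrinsic membrane capacitance $\theta_*$. The difficult part is the boundary condition for each ionic species.

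The flux matching in \cite{Mori} can be shortened by integrating the conservation law across the Debye layer, as in \cite{BTA,CB}. The shortest derivation that we know, by Song, Cao and Huang \cite{SCH1,SCH2}, proceeds in this way, and also retains the nonlinear terms that the electroneutral model omits. The derivations in \cite{Mori,SCH1,SCH2} are formal and have three steps in common:
\begin{itemize}
\item The equations are rescaled in the Debye layer and reduced to a one-dimensional equilibrium problem.
\item This Poisson--Boltzmann problem is solved, by linearization or by quadrature.
\item The resulting profiles are integrated and matched to the solution outside.
\end{itemize}

Our principal goal is to prove the consistency result with none of these steps. At each point we replace the electrolyte by the neutral one that has the same electrochemical potentials. Taylor's formula says that each species carries a definite fraction of the charge removed in this way. Gauss's law moves that charge to the membrane, and the electroneutral boundary condition appears. Two energy estimates bound the errors. This argument, given in Section \ref{energy}, uses no coordinates and no expansions. It needs only pointwise bounds on the solution and nearly neutral initial data, in a smooth, bounded, insulated domain. In Section \ref{consistency} we add the expansions outside the Debye layer and obtain Mori's result (Theorem \ref{main}), with a bound on the terms that his linearization discards.

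Our other goal is to recover the cable models of \cite{Mori}. In Section \ref{cable} we obtain the 3D-cable model, up to $O(\theta_*^3)$, for data with no transient in the intermediate layer. We then obtain the standard cable model for finite energy solutions in a thin cylinder with uniform concentrations.

The ingredients have a history. Neutral ``virtual'' concentrations are a familiar device in the theory of charged pores; see \cite{Peters}. Free energy estimates were used for quasi-neutral limits in \cite{GLMS,JP}. A cable equation for myelinated axons is justified by energy estimates and test functions in \cite{JPR}. What we add is the use of pointwise virtual concentrations, together with energy estimates, in place of the Debye layer problem.

\section{Poisson Model}\label{poisson}

We use the dimensionless variables of \cite{Mori}, with time $t\in[0,T]$ measured on the membrane potential time scale. A smooth bounded domain in $\mathbb{R}^3$ is divided into regions by finitely many disjoint smooth closed membranes in its interior. Let $\Omega$ be the union of the regions. Let $\Gamma$ be the union of the membrane {\em faces}, so that each membrane is counted twice. On a face, $\n$ is the normal pointing out of the adjacent region, and $[u]$ is the value of $u$ on that face minus its value on the opposite face. Smooth means smooth on the closure of each region; jumps across membranes are allowed.

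The concentrations $C_1,\dots,C_N$ and the potential $\Phi$ satisfy
\begin{align}
\partial_tC_i+\beta\nabla\cdot\F_i&=0,\qquad \F_i=-D_iC_i\nabla\mu_i,\qquad \mu_i=\ln C_i+z_i\Phi, \label{NP}\\
-\beta^2\Delta\Phi&=\rho\equiv\rho_0+\sum_iz_iC_i \label{Po}
\end{align}
in $\Omega$, and on $\Gamma$
\begin{equation}
z_i\F_i\cdot\n=\alpha j_i,\qquad -\beta\,\partial_{\n}\Phi=\sigma\equiv\theta_*[\Phi]. \label{PoBC}
\end{equation}
Here $D_i>0$ and $z_i\neq0$ are the constant diffusion coefficients and valences, $\rho_0$ is a smooth fixed charge density, $\alpha j_i$ are the transmembrane currents, and $0<\beta,\theta_*\le1$. The sign in the second condition is the one used for the Debye layer profiles in \cite{Mori}. The outer wall is insulated: $\F_i\cdot\n=\partial_{\n}\Phi=0$ there.

We consider smooth solutions with the following properties.
\begin{itemize}
\item[(H1)] $K^{-1}\le C_i\le K$, $|\Phi|\le K$ and $|\alpha j_i|\le K$.
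\item[(H2)] $\int_\Omega|C_i(\cdot,0)-\bar c_i|\le K\sqrt\beta$, where the $\bar c_i$ are fixed smooth positive functions of position with $\rho_0+\sum_iz_i\bar c_i=0$.
\end{itemize}
Both are part of the ansatz of \cite{Mori}, read with positive leading concentrations. There $\bar c_i$ is the leading outer term, and departures from it of order one are confined to layers of volume $O(\sqrt\beta)$.

We write $a\lesssim b$ if $a\le Mb$, where $M$ depends only on the geometry and on $T,K,D_i,z_i,\bar c_i$. In particular $M$ is independent of $\beta$ and $\theta_*$. The symbol $O(\cdot)$ has the same uniformity in Section \ref{energy} and the Appendix. Elsewhere its constant may depend on anything but $\beta$. Double integrals include integration in time, and $\norm{\cdot}$, $\norm{\cdot}_\Gamma$ are the $L^2$ norms on $\Omega\times(0,T)$ and $\Gamma\times(0,T)$. A {\em test function} is smooth and vanishes for $t$ near $0$ and $T$.

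Integration by parts gives Gauss's law, for any smooth $w$, and ion conservation, for any test function $\chi$:
\begin{gather}
\frac1\beta\int_\Omega\rho w=\int_\Gamma\sigma w+\beta\int_\Omega\nabla\Phi\cdot\nabla w, \label{Gauss}\\
\iint_\Omega z_i\paren{\frac{C_i}{\beta}\partial_t\chi+\F_i\cdot\nabla\chi}=\iint_\Gamma\alpha j_i\chi. \label{cons}
\end{gather}
We also need the trace inequality
\begin{equation}
\norm{u}_\Gamma^2\lesssim\norm{u}^2+\norm{u}\,\norm{\nabla u}, \label{trace}
\end{equation}
which follows from the divergence theorem applied to $u^2$ times a smooth extension of the outward normal.

\section{Electroneutral Model}

The electroneutral model keeps (\ref{NP}) and replaces (\ref{Po}) and (\ref{PoBC}) by
\begin{gather}
\rho_0+\sum_iz_iC_i=0\quad\text{in }\Omega, \label{EN}\\
z_i\F_i\cdot\n=\partial_t\paren{\lambda_i\theta[\Phi]}+\alpha j_i,\qquad \beta\,\partial_t\lambda_i=\tl_i-\lambda_i\quad\text{on }\Gamma. \label{ENBC}
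\end{gather}
The equilibrium charge fractions $\tl_i$ and the effective capacitance $\theta$ are
\begin{equation}
\tl_i=\frac{z_i^2C_i}{\kappa^2},\qquad \kappa=\Big(\sum_iz_i^2C_i\Big)^{1/2},\qquad \frac1\theta=\frac1{\theta_*}+\frac1\kappa+\frac1{\kappa'}, \label{coef}
\end{equation}
where $\kappa'$ is the value of $\kappa$ on the opposite face.

The relaxation of $\lambda_i$ was introduced in \cite{Mori} for stability, and it does not affect the orders that we compare. Indeed, $e=\lambda_i-\tl_i$ satisfies $\beta\partial_te+e=-\beta\partial_t\tl_i$. Suppose that $\lambda_i(0)$ and the first two time derivatives of $\tl_i$ are bounded. Variation of constants in this equation and its time derivative shows that $e$ and $\partial_te$ are $O(\beta)$ for $t$ bounded away from $0$.

With $\tl_i$ in place of $\lambda_i$, the conservation law and its boundary condition have the weak form
\begin{equation}
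\iint_\Omega z_i\paren{\frac{C_i}{\beta}\partial_t\chi+\F_i\cdot\nabla\chi}+\iint_\Gamma\paren{\tl_i\theta[\Phi]\partial_t\chi-\alpha j_i\chi}=0. \label{ENweak}
\end{equation}
Our task is to pass from (\ref{cons}) to (\ref{ENweak}).

\section{Virtual Concentrations and Energy Estimates}\label{energy}

In this section $(C_i,\Phi)$ solves the Poisson model and satisfies (H1) and (H2).

\subsection{Change of Variables}

Define $\psi$, $c_i$ and $\phi$ at each point by
\begin{equation}
c_i=C_ie^{z_i\psi},\qquad \phi=\Phi-\psi,\qquad \rho_0+\sum_iz_ic_i=0. \label{virtual}
\end{equation}
The last equation reads $\sum_iz_i(C_ie^{z_i\psi}-\bar c_i)=0$. Each summand has positive derivative in $\psi$ and vanishes at $z_i^{-1}\ln(\bar c_i/C_i)$. There is thus a unique root, which is smooth and lies between the least and the greatest of these numbers. Hence $|\psi|$, $|\phi|$, $c_i$ and $1/c_i$ are all $\lesssim1$. From now on $\kappa$, $\tl_i$ and $\theta$ are evaluated at the virtual concentrations $c_i$, unless we say otherwise.

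The quantities $z_i(C_i-c_i)=z_ic_i(e^{-z_i\psi}-1)$ add up to $\rho$. Taylor's formula and the mean value theorem give
\begin{equation}
\rho=-\kappa^2\psi+O(\psi^2),\qquad z_i(C_i-c_i)=\tl_i\rho+O(\psi^2),\qquad \psi^2\lesssim-\rho\psi. \label{taylor}
\end{equation}
The electrochemical potentials are unchanged: $\mu_i=\ln c_i+z_i\phi$. Thus $\nabla c_i=c_i(\nabla\mu_i-z_i\nabla\phi)$, and the gradient of the neutrality condition is $\kappa^2\nabla\phi=\nabla\rho_0+\sum_iz_ic_i\nabla\mu_i$. Writing $c=(c_i)$ and $\mu=(\mu_i)$, we find
\begin{equation}
|\nabla c|+|\nabla\phi|\lesssim1+|\nabla\mu|. \label{grad}
\end{equation}

\subsection{Two Estimates}

We first bound $\nabla\mu$, using the free energy
\[
\En=\sum_i\int_\Omega\paren{C_i\ln\frac{C_i}{\bar c_i}-C_i+\bar c_i}+\frac12\int_\Omega\rho\Phi .
\]
Since $\int_\Gamma\sigma w=\frac12\theta_*\int_\Gamma[\Phi][w]$, the right side of (\ref{Gauss}) is a nonnegative symmetric form in $(\Phi,w)$. The last term of $\En$ is therefore nonnegative, with time derivative $\int_\Omega\Phi\,\partial_t\rho$. Hence
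\begin{align*}
\frac1\beta\frac{d\En}{dt}
&=\sum_i\int_\Omega\F_i\cdot\nabla(\mu_i-\ln\bar c_i)-\sum_i\int_\Gamma\frac{\alpha j_i}{z_i}(\mu_i-\ln\bar c_i)\\
&\le-\frac12\sum_i\int_\Omega D_iC_i|\nabla\mu_i|^2+O(1),
\end{align*}
and so
\begin{equation}
\sup_t\En+\beta\norm{\nabla\mu}^2\lesssim\En(0)+\beta. \label{free}
\end{equation}
As $\rho=\sum_iz_i(C_i-\bar c_i)$, the hypotheses give $\En(0)\lesssim\sqrt\beta$. With (\ref{grad}),
\begin{equation}
\norm{\F_i}+\norm{\nabla c}+\norm{\nabla\phi}\lesssim\beta^{-1/4}. \label{est1}
\end{equation}

We next bound $\psi$. Set
\[
\delta=\theta_*+\beta^{1/4},\qquad Q^2=\beta^{-1}\norm{\psi}^2+\beta\norm{\nabla\psi}^2 .
\]
By (\ref{trace}), $\norm{\psi}_\Gamma\lesssim Q$. Take $w=\psi$ in (\ref{Gauss}), and use (\ref{taylor}), (\ref{est1}) and $|\sigma|\lesssim\theta_*$:
\[
Q^2\lesssim\iint_\Omega\paren{-\frac{\rho\psi}{\beta}+\beta|\nabla\psi|^2}
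=-\iint_\Gamma\sigma\psi-\beta\iint_\Omega\nabla\phi\cdot\nabla\psi\lesssim\delta Q .
\]
Thus $Q\lesssim\delta$. Since $\Phi=\phi+\psi$, we conclude that
\begin{equation}
\beta^{-1/2}\norm{\psi}+\norm{\psi}_\Gamma+\beta^{1/2}\norm{\nabla\Phi}\lesssim\delta. \label{est2}
\end{equation}

\subsection{Membrane Condition}

The virtual concentrations satisfy (\ref{EN}) exactly. Their drift-diffusion flux is $e^{z_i\psi}\F_i$, which differs from $\F_i$ in $L^1$ by $O(\norm{\psi}\norm{\F_i})=O(\delta^2)$. It remains to estimate the residual in (\ref{ENweak}),
\[
\Res_i(\chi)=\iint_\Omega z_i\paren{\frac{c_i}{\beta}\partial_t\chi+\F_i\cdot\nabla\chi}+\iint_\Gamma\paren{\tl_i\theta[\phi]\partial_t\chi-\alpha j_i\chi}.
\]
We use the norm $\norm{w}_\beta=\sup|w|+\beta^{1/4}\norm{\nabla w}$, which stays bounded for a cutoff of width $\sqrt\beta$ at the membrane.

\begin{proposition}\label{prop}
Under (H1) and (H2), every test function $\chi$ satisfies
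\begin{align}
|\Res_i(\chi)|&\lesssim\big(\theta_*^2+\sqrt\beta\big)\norm{\partial_t\chi}_\beta, \label{res}\\
\Big|\sum_i\Res_i(\chi)-\iint_\Gamma(\theta[\phi]-\sigma)\partial_t\chi\Big|&\lesssim\beta^{1/4}\norm{\partial_t\chi}_\beta. \label{ressum}
\end{align}
\end{proposition}

\begin{proof}
Let $w=\partial_t\chi$, normalized so that $\norm{w}_\beta\le1$. Subtracting (\ref{cons}),
\begin{equation}
\Res_i(\chi)=\iint_\Gamma\tl_i\theta[\phi]w-\frac1\beta\iint_\Omega z_i(C_i-c_i)w. \label{excess}
\end{equation}
By (\ref{taylor}) and (\ref{est2}), replacing $z_i(C_i-c_i)$ by $\tl_i\rho$ costs $O(\delta^2)$. Gauss's law, applied to $\tl_iw$, then gives
\[
\Res_i(\chi)=\iint_\Gamma(\theta[\phi]-\sigma)\tl_iw-\beta\iint_\Omega\nabla\Phi\cdot\nabla(\tl_iw)+O(\delta^2).
\]
The first integral is $O(\delta^2)$ by (\ref{est2}), because $\theta[\phi]-\sigma=(\theta-\theta_*)[\phi]-\theta_*[\psi]$ and $\theta-\theta_*=O(\theta_*^2)$. By (\ref{est1}) and (\ref{est2}), the second term is $O(\beta\cdot\beta^{-1/2}\delta\cdot\beta^{-1/4})=O(\delta^2)$. This proves (\ref{res}). For (\ref{ressum}), sum (\ref{excess}) over $i$ and apply Gauss's law to $w$. What remains is $-\beta\iint_\Omega\nabla\Phi\cdot\nabla w=O(\beta^{1/4})$.
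\end{proof}

So far we have used only $\theta=\theta_*+O(\theta_*^2)$. The particular value of $\theta$ in (\ref{coef}) gains one more order for the total charge. The following lemma is proved in the Appendix by one more application of Gauss's law.

\begin{lemma}\label{cap}
Assume (H1) and (H2), and let $\beta\to0$ with $\theta_*$ fixed. Suppose that $\theta$ converges in $L^1_{\rm loc}(\Gamma\times(0,T))$ to a smooth function. Then every test function $\omega$ on $\Gamma\times(0,T)$ satisfies
\[
\limsup_{\beta\to0}\Big|\iint_\Gamma(\theta[\phi]-\sigma)\omega\Big|\lesssim\theta_*^3\sup|\omega| .
\]
\end{lemma}

\section{Consistency of Electroneutral and Poisson Models}\label{consistency}

We now compare the two models order by order. As in \cite{Mori}, let $\beta\to0$ with $\theta_*$ and $\alpha$ fixed, and let the $j_i$ be given smooth functions of position and time. Near a face, let $x$ be the distance to it and $s$ the nearest point on it. Put $\eps=\sqrt\beta$, $\xi=x/\eps$ and $h=\beta^{9/10}$.

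\begin{itemize}
\item[(H3)] Each of $u=C_i,\Phi$ has the outer and intermediate expansions
\begin{align*}
u&=\sum_{m=0}^3\eps^mu^m(\mathbf{X},t)+O(\eps^4) &&\text{on compact subsets of }\Omega,\\
u&=u^{a0}(\xi,s,t)+\eps u^{a1}(\xi,s,t)+O(\eps^2) &&\text{for }h\le x\le L\eps,\text{ for each }L.
\end{align*}
The coefficients are smooth, up to $\xi=0$ in the second line. The remainder bounds hold with two derivatives in the displayed variables, locally uniformly in $0<t<T$.
\end{itemize}
These are the expansions postulated in \cite{Mori}, whose Debye layer corrections decay exponentially in $x/\beta$ and are negligible for $x\ge h$. We assume no expansion for $x<h$.

Let $\hat C_i=C_i^{a0}+\eps C_i^{a1}$ and $\hat\Phi=\Phi^{a0}+\eps\Phi^{a1}$, now down to $x=0$. Let $\hat\F_i=-D_i(\nabla\hat C_i+z_i\hat C_i\nabla\hat\Phi)$, and define $G_i^0$, $G_i^1$ and $r_i$ on $\Gamma$ by
\[
z_i\hat\F_i\cdot\n=\eps^{-1}G_i^0+G_i^1+O(\eps),\qquad
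r_i=G_i^1-\partial_t\big(\tl_i^0\theta^0[\Phi^{a0}]\big)-\alpha j_i .
\]
Here $\tl_i^0$ and $\theta^0$ are the values of (\ref{coef}) at $C^{a0}$, $\xi=0$. When the intermediate expansion is inserted in (\ref{ENBC}), the first two orders of the electroneutral boundary condition are $G_i^0=0$ and $r_i=0$.

\begin{theorem}\label{main}
Let a family of solutions of the Poisson model satisfy (H1)--(H3).
\begin{enumerate}
\item[(a)] Its coefficients satisfy the equations obtained by expanding the electroneutral equations (\ref{NP}) and (\ref{EN}), through order $\beta^{3/2}$ in the outer layer and through order $\sqrt\beta$ in the intermediate layer.
\item[(b)] On the membrane $G_i^0=0$. For every test function $\omega$ on $\Gamma\times(0,T)$,
\begin{equation}
\Big|\iint_\Gamma r_i\,\omega\Big|\lesssim\theta_*^2\sup|\partial_t\omega|,\qquad
\Big|\sum_i\iint_\Gamma r_i\,\omega\Big|\lesssim\theta_*^3\sup|\partial_t\omega|. \label{defect}
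\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The equations differ only by $\beta^2\Delta\Phi$. This term is $O(\beta^2)$ in the outer layer and $O(\beta)$ in the intermediate layer.

(b) Fix a smooth $g$ with $g(\xi)=1$ for $\xi\le1/2$ and $g(\xi)=0$ for $\xi\ge1$. We apply Proposition \ref{prop} to $\chi=g(\xi)\omega(s,t)$, for which $\limsup_{\beta\to0}\norm{\partial_t\chi}_\beta\lesssim\sup|\partial_t\omega|$. Time is restricted to a compact interval containing the support of $\omega$.

We first show that $c_i,\phi,\F_i$ may be replaced by $\hat C_i,\hat\Phi,\hat\F_i$ in $\Res_i(\chi)$, with error $o(1)$. Let $d=(c-\hat C,\phi-\hat\Phi)$. For $h\le x\le\eps$ we have $\rho=O(\beta)$, so $\psi=O(\beta)$ by (\ref{taylor}). Hence $d=O(\beta)$ there, while $\F_i-\hat\F_i=O(\eps)$ and $\nabla\chi=O(1/\eps)$. This set has volume $O(\eps)$ and contributes $O(\eps)$.

For $x<h$ we have $\nabla\chi=O(1)$. By (\ref{est1}) and the Cauchy--Schwarz inequality,
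\[
\iint_{x<h}\paren{|\nabla d|+|\F_i-\hat\F_i|}=O\big(h^{1/2}\beta^{-1/4}+h/\eps\big)=O(\beta^{1/5}).
\]
Integrating along normals from $x=h$ gives $\iint_\Gamma\max_{0\le x\le h}|d|=O(\beta^{1/5})$. The flux term and the membrane term therefore change by $O(\beta^{1/5})$. The concentration term changes by $O(\beta^{-1}h\beta^{1/5})=O(\beta^{1/10})$. This justifies the replacement.

In the variables $(\xi,s,t)$, the expression $\partial_t\hat C_i+\beta\nabla\cdot\hat\F_i$ is smooth in $\eps$. Its coefficients of $1$ and $\eps$ vanish by (a), so it is $O(\beta)$ for $0\le\xi\le1$. An integration by parts now gives
\[
\Res_i(\chi)=\iint_\Gamma\paren{\eps^{-1}G_i^0+r_i}\omega+o(1).
\]
The left side is bounded by (\ref{res}), and $\omega$ is arbitrary, so $G_i^0=0$. The limit of (\ref{res}) is then the first bound in (\ref{defect}). The second follows from (\ref{ressum}) and Lemma \ref{cap}, since the estimate for $d$ shows that $\theta\to\theta^0$ in $L^1_{\rm loc}$.
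\end{proof}

The bounds (\ref{defect}) say that the surface charge $\tl_i^0\theta^0[\Phi^{a0}]$ of each species is correct up to $O(\theta_*^2)$, and the total up to $O(\theta_*^3)$, in an integrated sense. These are the terms that \cite{Mori} drops in linearizing the Poisson--Boltzmann equation. Once they are dropped, Theorem \ref{main} is the result of \cite[Section 7]{Mori}. They belong to the model and not to the method. For a $1{:}1$ electrolyte, for instance, the nonlinear profiles in \cite{SCH1} give the cations the charge $\sigma/2+\sigma^2/(8\kappa)+\cdots$, whereas $\tl_i\sigma=\sigma/2$.

\section{Reduction to Cable Models}\label{cable}

\subsection{3D-Cable Model}

Put $A=\sum_iD_iz_i^2\bar c_i$, $B=\sum_iD_iz_i\bar c_i$ and $I=\sum_ij_i$. Let $\bar\theta$ be the value of $\theta$ at $\bar c$. The 3D-cable model is
\begin{equation}
\begin{aligned}
\nabla\cdot(A\nabla\Phi+\nabla B)&=0&&\text{in }\Omega,\\
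-(A\nabla\Phi+\nabla B)\cdot\n&=\bar\theta\,\partial_t[\Phi]+\alpha I&&\text{on }\Gamma,
\end{aligned}\label{3D}
\end{equation}
with no current through the outer wall. In \cite{Mori} it is obtained after any transient of order one in the intermediate layer has decayed. We express this by the condition $\En(0)\le K\beta$. Such a bound holds whenever $\int_\Omega(|C-\bar c|^2+|\rho|)=O(\beta)$ initially, so charged Debye layers are allowed. Hypothesis (H3) is not needed here.

\begin{theorem}
Assume (H1), (H2) and $\En(0)\le K\beta$, and let $\beta\to0$ with $\theta_*,\alpha,j_i$ fixed. Then $C_i\to\bar c_i$ in $L^2$. Every weak $L^2$ limit point $\Phi^0$ of $\Phi$ lies in $L^2(0,T;H^1(\Omega))$ and satisfies (\ref{3D}) up to third order in $\theta_*$: for every test function $\chi$,
\[
\Big|\iint_\Gamma\paren{\bar\theta[\Phi^0]\partial_t\chi-\alpha I\chi}-\iint_\Omega(A\nabla\Phi^0+\nabla B)\cdot\nabla\chi\Big|\lesssim\theta_*^3\sup_{\Gamma\times(0,T)}|\partial_t\chi| .
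\]
\end{theorem}

\begin{proof}
We have $\int_\Omega|C-\bar c|^2\lesssim\En$, so (\ref{free}) and (\ref{est2}) give $C\to\bar c$, $\psi\to0$ and $c\to\bar c$ in $L^2$. By (\ref{free}) and (\ref{grad}), the functions $\mu$, $c$ and $\phi$ are bounded in $L^2(0,T;H^1(\Omega))$. Along the subsequence in question, $\phi\rightharpoonup\Phi^0$ and $\mu_i\rightharpoonup\ln\bar c_i+z_i\Phi^0$ in this space. Hence $\sum_iz_i\F_i\rightharpoonup-(A\nabla\Phi^0+\nabla B)$. By (\ref{trace}), $\theta\to\bar\theta$ strongly and $[\phi]\rightharpoonup[\Phi^0]$ weakly in $L^2(\Gamma\times(0,T))$.

In $\sum_i\Res_i(\chi)$ the concentration terms drop out, because $\sum_iz_ic_i=-\rho_0$ does not depend on time. This sum therefore converges to the expression in the theorem. The bound follows from (\ref{ressum}) and Lemma \ref{cap}.
\end{proof}

If the $\bar c_i$ are constant in each region, then so is $A$, and $\nabla B=0$. In this case (\ref{3D}) is the simplified 3D-cable model of \cite{Mori}.

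\subsection{Standard Cable Model}

Consider the simplified model in an infinite cylinder with axial coordinate $Z$. The cell has cross section $\alpha S^{\rm int}$ and is surrounded by an extracellular space $\alpha S^{\rm ext}$, insulated on the outside. The sets $S^{\rm int}$ and $S^{\rm ext}$ are fixed, smooth, bounded and connected, and they meet along $\gamma=\partial S^{\rm int}$. Put $m=\bar\theta/\alpha$. As in \cite{Mori}, we treat $m$ as fixed when $\alpha\to0$; this amounts to a choice of time unit.

Rescale the transverse variables by $\alpha$, and let $U=\Phi^{\rm int}-\Phi^{\rm ext}$ on $\gamma\times\mathbb{R}$. The weak form of (\ref{3D}) becomes
\begin{equation}
\int A\paren{\partial_Z\Phi\,\partial_Z\chi+\frac{\nabla_\perp\Phi\cdot\nabla_\perp\chi}{\alpha^2}}+\int_{\gamma\times\mathbb{R}}(m\partial_tU+I)(\chi^{\rm int}-\chi^{\rm ext})=0. \label{thin}
\end{equation}
We call $\Phi$ a {\em finite energy solution} if $\nabla\Phi$, $U$, $\partial_tU$ and $I$ are square integrable, and (\ref{thin}) holds at almost every time for all $\chi$ with square integrable gradient and jump. In this subsection $\norm{\cdot}$ is the $L^2$ norm on the set where a function is defined, and $\langle\cdot\rangle$ is the mean over $\gamma$.

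\begin{theorem}
Let $\Phi$ be a finite energy solution. Let $V$ be the $L^2$ solution of the cable equation
\begin{equation}
\frac1R\partial_Z^2V=|\gamma|\paren{m\partial_tV+\langle I\rangle},\qquad R=\frac1{A^{\rm int}|S^{\rm int}|}+\frac1{A^{\rm ext}|S^{\rm ext}|}, \label{1D}
\end{equation}
with $V(0)=\langle U(0)\rangle$. Then $\norm{U-V}\le M\alpha\paren{\norm{U(0)}+\norm{I}}$, where $M$ depends only on $m$, $T$, $A$ and the cross sections.
\end{theorem}

\begin{proof}
By linearity we may assume $\norm{U(0)}+\norm{I}\le1$. Taking $\chi=\Phi$ in (\ref{thin}) and using Gronwall's inequality, we get $\norm{\nabla_\perp\Phi}\le M\alpha$. Let $W(Z,t)$ be the mean of $\Phi$ over $S^{\rm int}$ minus its mean over $S^{\rm ext}$. The trace and Poincar\'e inequalities on the cross sections give $\norm{U-W}+\norm{\langle U\rangle-W}\le M\alpha$.

Next take $\chi=f(Z)/(A^{\rm int}|S^{\rm int}|)$ inside and $\chi=-f(Z)/(A^{\rm ext}|S^{\rm ext}|)$ outside, with $f\in C_c^\infty(\mathbb{R})$. This gives the exact relation
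\[
\frac1R\partial_Z^2W=|\gamma|\paren{m\partial_t\langle U\rangle+\langle I\rangle}.
\]
Thus $e=\langle U\rangle-V$ and $b=\langle U\rangle-W$ satisfy $a\partial_te=\partial_Z^2(e-b)$ and $e(0)=0$, where $a=R|\gamma|m$. Take the Fourier transform in $Z$. At frequency $k$, the transform of $e$ is the time convolution of the transform of $b$ with $(k^2/a)\exp(-k^2t/a)$, $t>0$. This kernel has integral at most $1$, so $\norm{e}\le\norm{b}$. Finally, $U-V=(U-W)-b+e$.
\end{proof}

For concentric discs, (\ref{1D}) is the cable equation derived in \cite{Mori}.

\section{Conclusion}

The electroneutral boundary condition can be obtained without knowing the shape of the Debye layer. The charge fractions come from the pointwise relation (\ref{taylor}), and the surface charge comes from Gauss's law. The error in (\ref{taylor}) is quadratic in $\psi$, which is why an $L^2$ estimate suffices. Curved membranes, variable fixed charge and any number of ionic species require no extra work.

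Like the result of \cite{Mori}, Theorem \ref{main} compares equations under stated hypotheses on the solutions. We have not derived (H1) or (H3) from the initial data, and we have not estimated the distance between solutions of the two models. Nor have we treated membranes that vary on the scale $\sqrt\beta$, for which \cite{Mori} quotes a different boundary condition.

\section{Appendix}

We prove Lemma \ref{cap}. Let $q=\psi+\sigma/\kappa$ on $\Gamma$, so that $|q|\lesssim1$. Since $\sigma$ has opposite values on opposite faces and $[\psi]=\sigma/\theta_*-[\phi]$, the definition of $\theta$ gives
\begin{equation}
\sigma-\theta[\phi]=\theta[q]. \label{series}
\end{equation}
We therefore estimate $q$. Let $w$ be smooth with $\norm{w}_\beta\le1$, supported in a fixed neighborhood of $\Gamma$ that avoids the outer wall and in which the distance $x$ is smooth. Set
\[
v=\frac w\kappa e^{-\kappa x/\beta},\qquad \mathbf{u}=we^{-\kappa x/\beta}\nabla x,\qquad p=1+|\nabla w|+|\nabla c| .
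\]
Then $\norm{\mathbf{u}}\lesssim\beta^{1/2}$, and $\norm{p}\lesssim\beta^{-1/4}$ by (\ref{est1}). Because $(x/\beta)e^{-\kappa x/\beta}$ is bounded,
\[
\nabla v=-\frac{\mathbf{u}}\beta+O(p),\qquad \nabla\cdot\mathbf{u}=-\frac{\kappa^2v}\beta+O(p).
\]
On $\Gamma$ we have $v=w/\kappa$ and $\mathbf{u}\cdot\n=-w$. Apply Gauss's law to $v$ and the divergence theorem to $\psi\mathbf{u}$, and add:
\[
\iint_\Gamma qw=\frac1\beta\iint_\Omega(\rho+\kappa^2\psi)v+\iint_\Omega\nabla\phi\cdot\mathbf{u}+O\big((\norm{\psi}+\beta\norm{\nabla\Phi})\norm{p}\big).
\]
By (\ref{taylor}), (\ref{est1}) and (\ref{est2}), the first term is $O(\delta^2)$ and the other two are $O(\beta^{1/4})$. Removing the normalization,
\begin{equation}
\Big|\iint_\Gamma qw\Big|\lesssim\big(\theta_*^2+\beta^{1/4}\big)\norm{w}_\beta. \label{q}
\end{equation}

Let $\theta^0$ be the limit of $\theta$, so that $0\le\theta^0\le\theta_*$. By (\ref{series}), and since $\Gamma$ contains both faces of each membrane,
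\[
\iint_\Gamma(\sigma-\theta[\phi])\omega=\iint_\Gamma[q]\,\theta^0\omega+o(1)=\iint_\Gamma q\,[\theta^0\omega]+o(1).
\]
Extend $[\theta^0\omega]$ along the normals and multiply by a fixed cutoff. This gives a smooth $w$, independent of $\beta$, with $\norm{w}_\beta\to\sup|w|\le2\theta_*\sup|\omega|$. The lemma follows from (\ref{q}). \qed

\end{document}
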